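# A Square-Root-Logarithmic Approximation Threshold for Spectrum in QoS Satisfaction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quality of service (QoS) satisfaction game, each wireless user tolerates a given number of users on each channel. Maximizing the number of satisfied users is NP-hard. We ask how much extra spectrum compensates for this hardness when all users interfere with one another.

Let $\rho$ be the ratio of the largest to the smallest positive tolerance, and let $\kappa=\max_{s>0}(1-e^{-s})/\sqrt s\approx0.638$. We give a centralized randomized algorithm with expected polynomial running time. Using $(\kappa+o(1))\sqrt{\ln\rho}$ copies of each channel, it finds a pure Nash equilibrium that satisfies at least as many users as the optimum of the original game. Using $r$ copies, it falls short of that optimum by a fraction at most $\exp(-(\kappa^{-2}-o(1))r^2)$. Known methods use a logarithmic number of copies and lose a fraction $e^{-r}$.

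A reduction from Unique Games shows that both bounds, including the constant $\kappa$, are optimal as $\rho\to\infty$ and $r\to\infty$. Given the recently announced proof of the Unique Games Conjecture, this requires only $\mathrm{NP}\ne\mathrm{ZPP}$. The orders of growth extend to unit disk interference graphs, for allocations that need not be equilibria.

## I. Introduction

Applications such as voice and video need a fixed data rate and gain nothing from exceeding it. A network carrying such traffic should therefore be judged by how many users it satisfies. Southwell, Chen and Huang [1] modeled this problem as a *QoS satisfaction game*, in which each user has a congestion threshold on each channel.

Their results leave a gap between two ways of running the network. *Decentralized* updates reach a pure Nash equilibrium quickly, but that equilibrium may be inefficient. *Centralized* optimization is NP-hard. They found optimal equilibria when either the users or the channels are homogeneous, and left equilibrium selection in heterogeneous networks open.

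In this paper we measure the gap in spectrum. Suppose that some allocation satisfies everybody. How many times more spectrum does an efficient algorithm need to do the same? If it gets less than that, how many users must it leave out?

The problem resembles set cover, which suggests a logarithmic answer to the first question and an exponentially small answer to the second. We show that the true answers are the *square root* of a logarithm and a *Gaussian* tail, and we determine the leading constant in both.

### A. Related Work

Profiles in which every user is satisfied are the satisfaction equilibria of Perlaza et al. [2]. Reference [1] allows some users to remain unsatisfied and bounds the price of anarchy by $\min\{N,\rho\}$ for $N$ users with positive thresholds. Similar constraints appear in group activity selection [3] and in bin packing with fragile objects [4].

Rosner and Tamir [5] studied the centralized problem under the name *matching with pair-dependent bounds*. They proved APX-hardness. They also showed that their strongly maximal matchings, which are exactly the pure Nash equilibria of [1], achieve half the optimum. Finally, they observed that the rounding of Fleischer et al. [6] achieves $1-1/e$.

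Repeating that rounding on $r$ copies of the spectrum loses a fraction $e^{-r}$, and matches the optimum when $r=O(\log N)$. Rounding thresholds to powers of two and solving a matching problem gives $r=O(1+\log\rho)$. These are the best earlier bounds that we know.

Our algorithm uses the partial resampling method of Harris and Srinivasan [7], which extends that of Moser and Tardos [8]. Our lower bound uses Mossel's invariance theorem [9] with a pairwise independent test of Austrin and Mossel [10]. Viswanathan [11] recently applied the same test to allocation problems with large and small goods. The expression that defines $\kappa$ is related to the ratio of Saket and Sviridenko [12] for set cover with bounded frequency. What is new here is the rounding across many congestion scales and the matching many-scale reduction.

### B. Contributions

- *A sharp threshold for spectrum:* The least amount of spectrum that satisfies everybody can be approximated within $(\kappa+o(1))\sqrt{\ln\rho}$, and hence within $O(\sqrt{\log N})$. Improving the constant in the first bound is as hard as Unique Games.
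- *A sharp law for equilibrium selection:* With $r$ times the spectrum, the worst equilibrium can lose a fraction $1/(r+1)$ of the original optimum. The best loss that can be guaranteed efficiently is $\exp(-(\kappa^{-2}+o(1))r^2)$, where $\kappa^{-2}\approx2.455$. The lower bound again comes from Unique Games.
- *Generalized utilities and spatial reuse:* With user-specific utilities, the same reduction shows that the loss $e^{-r}$ cannot be improved. On unit disk graphs, our allocation guarantees hold with nine times as many copies.

Section II defines the model, Section III presents the main results, and Section IV treats spatial games. Section V concludes. **The longer proofs are in the Appendix.**

## II. QoS Satisfaction Games with Replicated Spectrum

### A. Game model

We use the threshold form of [1]. A game $g$ has $N$ **users**, a set $\mathcal C$ of **channels**, and integer **thresholds** $0\le T_n^c\le N$. Larger thresholds can be lowered to $N$ without changing the game. We assume that each user has a positive threshold on some channel.

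In a profile $\boldsymbol x$, each user chooses one channel or stays **dormant**, which gives utility $0$. Let $I^c(\boldsymbol x)$ be the number of users on channel $c$. A user $n$ on $c$ is **satisfied**, with utility $1$, if $I^c(\boldsymbol x)\le T_n^c$. Otherwise it is **suffering**, with utility $-1$.

A profile is **natural** if nobody suffers. It is a **pure Nash equilibrium** if no user can raise its utility alone. Equivalently, it is natural and $I^c(\boldsymbol x)\ge T_n^c$ for every dormant user $n$ and every channel $c$.

### B. Key concepts

Let $B(\boldsymbol x)$ be the number of satisfied users, and let $\mathrm{OPT}(g)$ be its maximum. This is also the maximum social welfare.

**Definition 1 (Heterogeneity).** The heterogeneity $\rho$ of a game is its largest threshold divided by its smallest positive threshold. Note that $\rho\le N$.

**Definition 2 (Replicated game).** The game $g^{(r)}$ has the users of $g$ and $r$ copies of each channel, each with the thresholds of the original.

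**Definition 3 (Spectrum requirement).** The number $r^*(g)$ is the least $r$ for which all users of $g^{(r)}$ can be satisfied.

The copies may be frequency bands or time slots. In the second reading, $r^*(g)$ is the length of a shortest schedule that serves each user once.

An algorithm is **efficient** if it is always correct and runs in expected polynomial time. Throughout,
$$\kappa=\max_{s>0}\frac{1-e^{-s}}{\sqrt s}\approx0.638 .$$
The maximum is attained at the positive root $s^*\approx1.256$ of $e^s=1+2s$.

## III. Properties of the Replicated Game

### A. Quality of pure Nash equilibria

We begin with what self-organization achieves.

**Theorem 1.**
1. *Any natural profile can be turned in polynomial time into a pure Nash equilibrium with at least as many satisfied users.*
2. *Every pure Nash equilibrium of $g^{(r)}$ satisfies at least $\frac r{r+1}\mathrm{OPT}(g)$ users. This is tight for every $r$.*

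The proof is in Appendix A. The case $r=1$ of part 2 is due to [5]. Part 1 shows that finding a good equilibrium is no harder than finding a good allocation.

### B. Selecting a near-optimal equilibrium

Our main algorithmic result allows arbitrary thresholds.

**Theorem 2.** *Given a game $g$ and a rational $\varepsilon\in[0,1/2]$, put $\Lambda=\ln\min\{\rho,1/\varepsilon\}$, with $1/0=\infty$. An efficient algorithm finds an integer*
$$r\le\kappa\sqrt\Lambda+O(1+\Lambda^{3/7})$$
*and a pure Nash equilibrium of $g^{(r)}$ with at least $(1-\varepsilon)\mathrm{OPT}(g)$ satisfied users.*

The proof is in Appendices B and C. The algorithm has four stages.

1. Solve a linear program that gives each channel a distribution over congestion levels.
2. Use a few random copies to serve all but a small fraction of the users at every level of every channel.
3. Open about $\kappa\sqrt\Lambda$ levels on each channel, in a correlated random pattern. Each remaining user tries an open level that lies as little as possible below its intended one.
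4. Add a few copies where there is overload, move the excess users to channels that they tolerate better, and resample until everybody fits.

The gain over set cover arises because a user who tolerates heavy congestion can also use a lightly congested copy. Missing the intended level therefore wastes capacity but does not strand the user. The main difficulty is to control this waste on all channels at once, since one user may have vastly different thresholds on different channels.

### C. The constant is optimal

We use the following statement, conjectured by Khot [13] and proved in the recent preprint [14]. Only our hardness results depend on it.

**Unique Games Theorem [14].** *For every $\delta'>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite graph with a permutation constraint over $\Sigma$ on each edge, distinguish whether some labeling satisfies a fraction at least $1-\delta'$ of the edges, or every labeling satisfies a fraction at most $\delta'$.*

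**Theorem 3.** *There are numbers $\Lambda_r=(\kappa^{-2}+o(1))r^2$ such that, for each fixed $r$, it is NP-hard to distinguish the following cases for games with $\rho\le e^{\Lambda_r}$:*
- *All users of $g$ can be satisfied.*
- *Every profile of $g^{(r)}$ leaves more than $e^{-\Lambda_r}N$ users unsatisfied.*

*This holds even if each user $n$ has a single tolerance $T_n$, with $T_n^c\in\{0,T_n\}$ for all $c$.*

The proof is in Appendix D. Games with homogeneous channels can be solved exactly [1]. By Theorem 3, making some channels unavailable to some users already produces the full asymptotic difficulty.

The constant has an informal explanation. Take $q$ user classes whose tolerances grow geometrically, so that $\rho\approx K^q$, and give each user about $q$ channels. With $r$ copies, some class is left with a fraction about $(1-r/q)^q=e^{-sq}$ uncovered. Copies used by less tolerant classes cannot absorb these users once $K$ exceeds roughly $e^{sq}$. Thus $\ln\rho\approx sq^2$ and $r=q(1-e^{-s})$, and the worst choice of $s$ gives $r\approx\kappa\sqrt{\ln\rho}$.

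**Theorem 4.** *Assume $\mathrm{NP}\ne\mathrm{ZPP}$.*
1. *On games with $\rho\le\rho_0$, the best ratio within which $r^*(g)$ can be efficiently approximated is $(\kappa+o(1))\sqrt{\ln\rho_0}$ as $\rho_0\to\infty$.*
2. *Let $\varepsilon(r)$ be the infimum of the $\varepsilon$ for which an efficient algorithm finds, for every $g$, an equilibrium of $g^{(r)}$ satisfying at least $(1-\varepsilon)\mathrm{OPT}(g)$ users. Then $\varepsilon(r)=\exp(-(\kappa^{-2}+o(1))r^2)$ as $r\to\infty$.*

*Proof.* For part 1, apply Theorem 2 with $\varepsilon=0$ to $g^{(1)},g^{(2)},\dots$ until everybody is satisfied. This happens no later than $g^{(r^*)}$, and $r^*\le N$. Conversely, fix $\eta\in(0,\kappa)$ and let $r=\lfloor(\kappa-\eta)\sqrt{\ln\rho_0}\rfloor$. For large $\rho_0$ we have $\Lambda_r\le\ln\rho_0$, so it is NP-hard to distinguish $r^*=1$ from $r^*>r$.

For part 2, the lower bound is Theorem 3. The upper bound follows by solving the inequality of Theorem 2 for $\ln(1/\varepsilon)$. Any unused copies are handled by Theorem 1. $\Box$

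### D. Generalized utilities

Reference [1] also proposes games in which user $n$ earns its own utility $u_n>0$ when satisfied. Here the Gaussian law fails.

**Theorem 5.** *Fix $r\ge1$. In polynomial time one can find a natural profile of $g^{(r)}$ whose total utility is at least $1-e^{-r}$ times the optimum of $g$. Achieving any larger constant factor is NP-hard.*

The algorithm is the rounding of [6], and the hardness uses the Unique Games Theorem (Appendix E). In particular, $1-1/e$ is the exact approximation threshold of the generalized game without extra spectrum.

## IV. Spatial QoS Satisfaction Games

In a spatial game [1], a user's congestion counts only itself and its neighbors in an interference graph. We consider users at known points of the plane, linked when their distance is at most one.

**Theorem 6.** *For such a game $g$, and $\varepsilon,\Lambda$ as in Theorem 2, an efficient algorithm finds a natural profile with at least $(1-\varepsilon)\mathrm{OPT}(g)$ satisfied users, using $9\kappa\sqrt\Lambda+O(1+\Lambda^{3/7})$ copies of each channel.*

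*Proof.* Tile the plane with half-open squares of side $1/\sqrt2$. The users in a square form a clique, and a natural optimum of $g$ restricts to a natural profile of that clique. Apply Theorem 2 in each square.

Color the squares by their two coordinates modulo $3$, and give each of the nine colors its own copies. Users in different squares of the same color do not interfere. $\Box$

Complete graphs are unit disk graphs, so Theorem 3 applies too. As in Theorem 4, the best efficient approximation ratio for $r^*$ is therefore $\Theta(\sqrt{\ln\rho_0})$ unless $\mathrm{NP}=\mathrm{ZPP}$.

## V. Conclusion

We have determined, to leading order, how much spectrum an efficient algorithm needs to match the social optimum of a QoS satisfaction game, and how fast its loss falls as spectrum is added.

The results are asymptotic, and we have not optimized the lower-order terms. They do not improve the ratio $1-1/e$ for unit utilities at $r=1$. Our hardness is in terms of $\rho$ and $\varepsilon$, and we do not prove a matching bound in terms of $N$. A distributed implementation and the sharp constant for unit disk graphs also remain open.

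## Appendix

### A. Proof of Theorem 1

Suppose a natural profile is not an equilibrium. Then $T_n^c\ge I^c+1$ for some dormant user $n$ and channel $c$. Admit $n$ to $c$. If some previous user of $c$ has threshold exactly $I^c$, make one such user dormant.

The profile stays natural and $B$ does not fall. The sum of the active users' thresholds on their channels rises by at least one. This sum is at most $N^2$, which proves part 1.

Now let $\boldsymbol x$ be an equilibrium of $g^{(r)}$, and fix a natural optimum of $g$. Let $D_c$ be the set of users who are on $c$ in the optimum but dormant in $\boldsymbol x$. If $n\in D_c$, every copy of $c$ holds at least $T_n^c\ge|D_c|$ users. Hence $r\sum_c|D_c|\le B(\boldsymbol x)$, and $\mathrm{OPT}(g)\le(1+1/r)B(\boldsymbol x)$.

For tightness, take two channels, $r$ users with thresholds $(1,r)$, and one user with thresholds $(1,0)$. The optimum is $r+1$. Putting the first $r$ users on the $r$ copies of the first channel is an equilibrium. $\Box$

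### B. Two lemmas for Theorem 2

The first lemma is the source of $\kappa$.

**Lemma 1 (Ladder).** *Give $S$ consecutive integers, called levels, nonnegative rational weights of total $\bar\nu$. Write $\nu(J)$ for the weight of an interval $J$ of levels. One can efficiently sample a set $R$ of levels that contains the lowest level, has $|R|\le\kappa\sqrt{\bar\nu S\ln2}+3$, and satisfies*
$$\Pr[R\cap J=\emptyset]\le2^{-\nu(J)|J|}\quad\text{for every interval }J .$$

*Proof.* Number the levels $1,\dots,S$. Let $f(J)$ be a rational upper bound on $1-2^{-\nu(J)|J|}$ with error at most $1/S$. By the definition of $\kappa$,
$$f(J)\le\kappa\sqrt{\nu(J)|J|\ln2}+1/S .$$

Let $F(j)$ be the maximum of $\sum f(J)$ over families of disjoint intervals in $[1,j]$, with $F(0)=0$. It can be computed by dynamic programming. We have $F(j)-F(i-1)\ge f([i,j])$, and Cauchy–Schwarz gives $F(S)\le\kappa\sqrt{\bar\nu S\ln2}+1$.

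Draw $\xi$ uniformly from $[0,1)$. Let $R$ consist of level $1$ and each $j$ for which $(F(j-1),F(j)]$ meets $\xi+\mathbb Z$. Then $|R|\le F(S)+2$, and $R$ meets $[i,j]$ with probability at least $\min\{1,f([i,j])\}$. $\Box$

The second lemma is a form of partial resampling [7], [8], which we prove for completeness.

Consider finitely many independent random variables and a finite family of *witnesses*. A witness $e$ has an *owner*, a weight $w_e>0$, a set of at most $\ell$ variables, and an event $A_e$ determined by those variables. Its *support* consists of its variables and its owner. Its *cost* is $w_e\Pr[A_e]$.

**Lemma 2 (Resampling).** *A procedure samples all variables and repeats the following step until it chooses to stop. It picks an owner. It then randomly selects a witness of that owner whose event currently holds, selecting each $e$ with probability at most $w_e$. It resamples the variables of that witness.*

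*Suppose that, for each variable and each owner, the witnesses containing it in their support have total cost at most $1/(3\ell+3)$. Then the expected number of steps is at most the number of owners.*

*Proof.* Draw in advance an infinite sequence of samples for each variable. For a given step, build a tree whose root is labeled by its witness. Scan the earlier steps backwards. Attach each as a child of a deepest node whose support meets its own, and skip it if there is no such node.

If two steps have intersecting supports and the later one is in the tree, then the earlier one is in the tree and is strictly deeper. Nodes of equal depth therefore have disjoint supports. Different steps give different trees, because two trees with the same root label contain different numbers of nodes with the root's owner.

For a node and an element of its support, the number of earlier steps involving that element equals the number of deeper nodes involving it. The tree thus specifies, for each node $e$, which samples make $A_e$ true and which of its owner's selections returns $e$. Different nodes use different samples and different selections.

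The samples meet these requirements with probability $\prod\Pr[A_e]$. Given all samples and the past, each specified selection succeeds with probability at most $w_e$. So a given tree occurs with probability at most the product of its nodes' costs.

We claim that these products, summed over trees with root $e$, total at most three times the cost of $e$. The children of the root can be assigned to distinct elements of its support. By induction on the depth, the sum is at most the cost of $e$ times
$$\Big(1+\frac3{3\ell+3}\Big)^{\ell+1}<3 .$$
Summing over all roots, owner by owner, proves the lemma. $\Box$

### C. Proof of Theorem 2

A copy of $c$ *serves* a set of users if the size of the set is at most each member's threshold on $c$. A user served several times keeps one of its places. By Theorem 1, it suffices to serve enough users.

We use nonnegative variables $y_{c,k}$ and $p_{n,c,k}$ for *sizes* $k=1,\dots,N$, with $p_{n,c,k}=0$ when $k>T_n^c$. The constraints are
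$$\sum_ky_{c,k}\le1,\qquad p_{n,c,k}\le y_{c,k},\qquad\sum_np_{n,c,k}\le ky_{c,k},\tag{1}$$
$$P_n:=\sum_{c,k}p_{n,c,k}\le1.\tag{2}$$
We call $P_n$ the *mass* of $n$. The core of the proof is the following rounding result.

**Lemma 3.** *Let $t$ be an integer exceeding a suitable absolute constant. Suppose that (1) and (2) hold and every user has mass at least $1-2/t$. Suppose also that, on each channel, the sizes with $y_{c,k}>0$ lie within a factor $e^{t^{14}}$ of one another. Then all users can be served with $\kappa t^7+O(t^6)$ copies of each channel, in expected time polynomial in the input size and $t$.*

*Proof.* Put
$$M=t^{16},\quad Q=2^{t^5},\quad S=t^8,\quad W=2^S=Q^{t^3},\quad m=6t^3+1,\quad L=\frac{t^{14}}{\ln2}+2 .$$
We use repeatedly that $Q$ exceeds any fixed polynomial in $t$. A copy *opened at level $j$* serves up to $2^j$ users whose thresholds on it are at least $2^j$.

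**Step 1: Tickets.** Give size $k$ the level $\lfloor\log_2k\rfloor$. Each channel uses levels from an interval of at most $L$ integers. Let $\bar p_{n,c,j}$ and $\bar y_{c,j}$ be the sums over the sizes of level $j$.

Consider the matrix $M\bar p$, with rows $n$ and columns $(c,j)$. By integrality of network flows, we can round every entry, row sum and column sum simultaneously to its floor or ceiling. Interpret a rounded entry as a number of *tickets* of type $(c,j)$ held by $n$. Every holder has $T_n^c\ge2^j$.

With $b_{c,j}=\lceil M\bar y_{c,j}\rceil\le M$, the following hold:
- Each user holds between $(1-2/t)M$ and $M$ tickets.
- There are at most $2^{j+1}b_{c,j}$ tickets of type $(c,j)$, and no user holds more than $b_{c,j}$ of them.
- Each channel has $\sum_jb_{c,j}\le M+L\le(1+1/t)M$.

**Step 2: Thinning.** Each user *spends* its $M/t$ tickets of lowest level. Deal the spent tickets of type $(c,j)$ cyclically, user by user, into $2b_{c,j}$ bins. A bin receives at most $2^j$ tickets, all from different users, so one copy can serve it. Add empty bins until each channel has $4M$ bins.

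The random variable of a channel is a list of $8t^6$ of its bins, drawn uniformly and independently. Let $A_n$ be the event that no drawn bin contains $n$. Then
$$\Pr[A_n]\le\exp\Big(-8t^6\cdot\frac{M/t}{4M}\Big)\le Q^{-2}.$$

We apply Lemma 2 with the types $(c,j)$ as owners. Each holder $n$ of an unspent ticket of that type gives a witness with event $A_n$ and weight $Q2^{-j}$. Its variables are those of the at most $M$ channels on which $n$ spent tickets. Whenever $A_n$ holds for more than $2^j/Q$ such holders, select one of them uniformly and resample.

The total cost at an owner is at most $2^{j+1}b_{c,j}\cdot Q2^{-j}\cdot Q^{-2}\le2M/Q$. A user who spent a ticket of level $j$ has at most $M$ witnesses. Each has weight at most $Q2^{-j}$, because the user's unspent tickets have level at least $j$. So the total cost at the variable of $c$ is at most
$$\sum_j2^{j+1}b_{c,j}\cdot MQ2^{-j}\cdot Q^{-2}\le4M^2/Q .$$

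Lemma 2 applies. When the procedure stops, serve the drawn bins, remove their users, and discard all spent tickets. Each remaining user has at least $(1-3/t)M$ tickets, and
$$\text{at most }2^j/Q\text{ remaining users hold a ticket of type }(c,j).\tag{3}$$

**Step 3: Blocks.** A *block* $z$ of *height* $h(z)=h\ge0$ consists of the levels $hS,\dots,(h+1)S-1$ of one channel. Keep the blocks that meet the channel's interval. There are at most $L/S+2=O(t^6)$ per channel.

We also write $z$ for the set of its *members*, the remaining users with a ticket in it. A user belongs to at most $M$ blocks. By (3),
$$|z|\le W^{h(z)+1}/Q.\tag{4}$$

A *base copy* of $z$ is opened at its lowest level and can serve any $W^{h(z)}$ members. To *repair* $z$, open $t^3$ copies at the levels $hS+it^5$ for $0\le i<t^3$. By (3), fewer than $2^j$ users hold tickets at levels in $[j,j+t^5)$ on this channel. A repair therefore serves all members of $z$.

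We next make distant blocks of a channel nearly independent. Say that a block $z'$, of any channel, is *tied to* $z$ if $|z'\cap z|\ge W^{h(z)-2}$. For each such pair, mark the members of $z'$ that belong to a block of the channel of $z$ with height at most $h(z)-4$. By (4), their number is at most
$$2W^{h(z)-3}/Q\le2|z'\cap z|/(WQ).$$

Since $\sum_z|z'\cap z|\le M|z'|$, at most $2MW^{h(z')}/Q^2\le W^{h(z')}$ users are marked for a given $z'$. Serve them on a base copy of $z'$. Do this for all $z'$ and remove the marked users.

If a remaining user belongs to a block at least four heights below $z$ on the same channel, none of its blocks was tied to $z$. This gives the following property.

**(Separation)** *If $n\in z_1$, and $z_2$ is a block of the same channel with $h(z_2)\ge h(z_1)+4$, then at most $MW^{h(z_2)-2}$ members of $z_2$ share a block with $n$.*

**Step 4: Ladders.** Give level $j$ of channel $c$ the weight $b_{c,j}/((1-3/t)M)$. Independently for each block $z$, draw a set $R_z$ by Lemma 1 and open one copy at each of its levels. By Cauchy–Schwarz, each channel uses at most
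$$\kappa\sqrt{\frac{1+1/t}{1-3/t}\,(L+2S)\ln2}+O(t^6)=\kappa t^7+O(t^6)\tag{5}$$
copies, whatever the outcome.

For $n\in z$, let $j_{n,z}$ and $j^+_{n,z}$ be the lowest and highest levels of its tickets in $z$. Summed over the blocks of $n$, the intervals $[j_{n,z},j^+_{n,z}]$ have weight at least $1$.

Let $d_n$ be the least $d\ge0$ such that $R_z$ meets $[j_{n,z}-d,\,j^+_{n,z}]$ for some $z\ni n$. We have $d_n<S$, because each ladder contains the lowest level of its block.

If $d_n\ge d\ge1$, then each $R_z$ with $z\ni n$ misses $[j_{n,z}-d+1,\,j^+_{n,z}]$. This interval has at least $d$ levels, and it can be missed only if it lies inside the block. Lemma 1 and independence give
$$\Pr[d_n\ge d]\le2^{-d}.\tag{6}$$

Each user *applies* to one block and one open level that attain $d_n$. Its threshold allows that level, which is at most $j^+_{n,z}$. Define the *load* of any member $n$ of $z$ as
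$$2^{d_n-j_{n,z}}\le W^{1-h(z)}.$$
An applicant to level $l$ has load at least $2^{-l}$. Hence the ladder of $z$ can serve any set of its applicants whose total load is at most $1$.

**Step 5: Repairs and evictions.** Fix for each user $n$ a *home*, which is one of its blocks of greatest height. Call that height $h(n)$. The *gap* of a member $n$ of $z$ is $h(n)-h(z)\ge0$.

A block is *$\gamma$-overloaded* if its members of gap at most $\gamma$ have total load above $1$. Let $\gamma_c$ be the least integer $\gamma\ge0$ for which at least $4m$ blocks of channel $c$ are $\gamma$-overloaded. Put $\gamma_c=\infty$ if there is none.

Repair each block of $c$ whose members of gap below $\gamma_c$ have total load above $1$. There are fewer than $4m$ such blocks, so this takes $O(t^6)$ copies. All applicants of gap below $\gamma_c$ are now served, either by a repair or by a ladder.

The other applicants are *evicted*. Open a second base copy of every block, for the evicted users whose home it is. Everybody is served provided that
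$$\text{each block }a\text{ is the home of at most }W^{h(a)}\text{ evicted users.}\tag{7}$$

**Step 6: Achieving (7).** We apply Lemma 2 with the ladders as variables, recomputing Steps 4 and 5 after each resampling.

A witness consists of a pair $(n,z)$ with $n\in z$, together with triples $(n_i,z_i,d_i)$ for $i=1,\dots,m$, such that:
- $z_i$ is a block of the channel of $z$, $n_i\in z_i$, and $0\le d_i<S$;
- the gap of $n_i$ in $z_i$ is at most the gap of $n$ in $z$;
- no two of the $n_i$ share a block.

Its owner is the home of $n$. Its event is that $d_{n_i}=d_i$ for all $i$. Its variables are the at most $mM$ ladders of the blocks containing some $n_i$. Its weight is
$$W^{-h(n)}\prod_{i=1}^m2\cdot2^{d_i-j_{n_i,z_i}}.$$

*Selection.* Suppose (7) fails at $a$. Choose uniformly an evicted user $n$ with home $a$. Each has probability below $W^{-h(n)}$. Let $z$ be the block to which $n$ applied, and let $\gamma$ be its gap there.

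At least $4m$ blocks of this channel are $\gamma$-overloaded. Taking every fourth one gives blocks $z_1,\dots,z_m$ whose heights increase by at least $4$ each time.

For $i=1,\dots,m$, consider the members of $z_i$ that have gap at most $\gamma$ and share no block with $n_1,\dots,n_{i-1}$. By Separation, the last condition excludes a load of at most
$$m\cdot MW^{h(z_i)-2}\cdot W^{1-h(z_i)}\le1/2 .$$
More than $1/2$ remains. Choose $n_i$ among these members with probability proportional to its load, and set $d_i=d_{n_i}$. The resulting witness has a true event, and each witness is selected with probability at most its weight.

*Costs.* The $d_{n_i}$ of a witness are independent, so by (6) its event has probability at most $\prod2^{-d_i}$. Summing the costs over $d_1,\dots,d_m$ leaves at most
$$W^{-h(n)}\prod_i\phi(n_i,z_i),\qquad\text{where }\phi(n',z')=2S\,2^{-j_{n',z'}}.$$
By (3), the sum of $\phi(n',z')$ over all blocks $z'$ of one channel and all $n'\in z'$ is at most $2SL/Q\le Q^{-1/2}$. Note that $Q^{-(m-1)/2}=W^{-3}$.

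By (4), the total cost at an owner $a$ is at most
$$|a|\cdot M\cdot W^{-h(a)}\cdot Q^{-m/2}\le1/W .$$

Now fix the ladder of a block $z^*$. A witness involves it only if $n_i\in z^*$ for some $i$. In that case $h(n_i)\ge h(z^*)$, and the condition on gaps gives
$$h(n)\ge h(z)+h(z^*)-h(z_i).$$
Since $\phi(n_i,z_i)\le2SW^{-h(z_i)}$, we obtain
$$W^{-h(n)}\phi(n_i,z_i)\le2S\,W^{-h(z)}W^{-h(z^*)}.$$

By (4), summing over $n\in z$ turns the factor $W^{-h(z)}$ into at most $W/Q$. Summing over $n_i\in z^*$ does the same for $W^{-h(z^*)}$. There are at most $m$ choices of $i$, $M$ choices of $z_i$ given $n_i$, and $L$ choices of $z$ given $z_i$. The other $m-1$ triples contribute at most $W^{-3}$. The total cost at this variable is therefore at most
$$2S\cdot mML\cdot(W/Q)^2\cdot W^{-3}\le1/W .$$

Since $1/W\le1/(3mM+3)$, Lemma 2 yields (7) in expected polynomial time. Apart from (5), we have used $O(t^6)$ copies per channel. This proves Lemma 3. $\Box$

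**Completing the proof of Theorem 2.** Maximize $\sum_nP_n$ subject to (1) and (2), with equality in the last constraint of (1). A natural profile gives a feasible solution in which each occupied channel has size $k=I^c$. So the value is at least $\mathrm{OPT}(g)$.

Any solution of (1) defines a *sampled copy* of $c$, as in [6]. Choose size $k$ with probability $y_{c,k}$, and leave the copy empty with the remaining probability. Lay intervals of lengths $p_{n,c,k}/y_{c,k}$ end to end in $[0,k)$. Serve the users whose intervals meet a uniform shift of $\mathbb Z$.

This serves user $n$ with probability $\sum_kp_{n,c,k}$, and it has polynomially many outcomes. One independent sampled copy of every channel misses $n$ with probability at most $e^{-P_n}$.

Choose an integer $t$ that is large enough for Lemma 3 and satisfies
$$\Lambda^{1/14}+1\le t\le\Lambda^{1/14}+O(1).$$
Then $t^{14}\ge\Lambda+(t-1)^{13}$, so $e^{t^{14}}\ge2t^{15}e^\Lambda$. We distinguish two cases.

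*Case $\rho\le1/\varepsilon$.* Merge all sizes below the smallest positive threshold into that threshold, by adding their variables. This preserves (1), (2) and the masses. The sizes in use now lie within a factor $\rho\le e^{t^{14}}$. We call none of them high.

*Case $\rho>1/\varepsilon$.* Let $\mu_c=\sum_kky_{c,k}$, which is the total mass on $c$. Delete the sizes below $\varepsilon\mu_c/2$. This loses at most a fraction $\varepsilon/2$ of the mass, and $P_n$ now denotes what remains.

Call the sizes above $t^{15}\mu_c$ *high*. The other sizes lie within a factor $2t^{15}/\varepsilon\le e^{t^{14}}$. The high sizes of a channel have $\sum y_{c,k}\le t^{-15}$, so their variables multiplied by $t^{15}$ satisfy (1). Open one sampled copy of each channel from this scaled solution.

In both cases, also open $t$ sampled copies of each channel from the unscaled solution. The users fall into three groups.

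- A user with $P_n\le1-1/t$ is served with probability at least $1-e^{-tP_n}\ge P_n$. The inequality follows from concavity and $e^{1-t}\le1/t$.
- Any other user with mass at least $1/t$ on high sizes is served with probability at least $1-e^{-t^{14}}\ge1-\varepsilon/2$.
- Every remaining user has mass at least $1-2/t$ on sizes that are not high. Lemma 3 serves all of these users.

Fix the sampled copies by the method of conditional expectations. At least
$$(1-\varepsilon/2)\sum_nP_n\ge(1-\varepsilon)\mathrm{OPT}(g)$$
users are served. The number of copies is $\kappa t^7+O(t^6)=\kappa\sqrt\Lambda+O(1+\Lambda^{3/7})$. Since $\Lambda\le\ln N$, the algorithm is efficient. $\Box$

### D. Proof of Theorem 3

Let $q$ be a prime and put $k=q+1$. We identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. The next lemma is the standard analysis of the test in [10], [11], applied to all $q$ shifts of that test.

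**Lemma 4.** *Fix $q$ and a rational $\delta\in(0,1)$. Consider a set $X$ with $|X|\ge1/\delta$ and explicit distributions $\mathcal D_0,\dots,\mathcal D_{q-1}$ on $X^k$, all with uniform marginals. It is NP-hard to distinguish the following cases.*
- *Yes: there is a coloring $X\to\mathbb F_q$ such that, for each $i$, a tuple from $\mathcal D_i$ contains color $i$ with probability at least $1-(k+1)\delta$.*
- *No: for each $i$ and each $Y\subseteq X$, a tuple from $\mathcal D_i$ lies in $Y^k$ with probability at least $(|Y|/|X|)^k-2\delta$.*

*Proof.* Define a distribution $\lambda_i$ on $\mathbb F_q^k$. With probability $\delta$, it is uniform. Otherwise, draw uniform $a,b\in\mathbb F_q$ and add $i$ to every entry of
$$(b,\ a,\ a+b,\ \dots,\ a+(q-1)b).$$
In the second case some entry equals $i$. The distribution $\lambda_i$ has full support, and its entries are uniform and pairwise independent.

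Mossel's theorem [9], in the form of [10, Theorem 2.5], gives constants $d,\tau>0$ depending only on $q$ and $\delta$ with the following property. Suppose $H:\mathbb F_q^\Sigma\to[0,1]$ has all degree-$d$ influences below $\tau$. Draw $(f_1(\sigma),\dots,f_k(\sigma))$ from $\lambda_i$ independently for each $\sigma\in\Sigma$. Then
$$\mathbb E\prod_{j=1}^kH(f_j)\ge(\mathbb EH)^k-\delta.\tag{8}$$
We also use two standard facts. Degree-$d$ influences are convex in $H$, and they sum to at most $d$.

Take a Unique Games instance with sides $U,V$ and error $\delta'<\min\{\delta,\delta\tau^2/(4d)\}$. An edge $(u,v)$ carries a bijection $\pi$ from the labels of $v$ to those of $u$. Replace each $v$ by $\lceil1/\delta\rceil\deg(v)$ twins, which share the weight of each of its edges equally. The value is unchanged, and the $V$-endpoint of a random edge is now uniform.

Let $X=V\times\mathbb F_q^\Sigma$. To sample $\mathcal D_i$, draw $u$ from its marginal, then $k$ independent edges $(u,v_j)$ with bijections $\pi_j$. Draw $f_1,\dots,f_k$ as above and output $(v_j,f_j\circ\pi_j)_{j\le k}$. The marginals are uniform.

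In the Yes case, color $(v,f)$ by the value of $f$ at the label of $v$. The tuple contains color $i$ unless one of its $k$ edges is violated or the uniform branch was taken at the label of $u$.

In the No case, let $H_v(f)=\mathbf 1[(v,f)\in Y]$. Let $H_u(f)$ be the average of $H_v(f\circ\pi)$ over a random edge at $u$. Call $u$ *bad* if some label $\sigma$ has degree-$d$ influence at least $\tau$ on $H_u$.

Give each bad $u$ such a label. Give each $v$ a uniformly random label among those with degree-$d$ influence at least $\tau/2$ on $H_v$, if there are any. There are at most $2d/\tau$ of them.

By convexity, at least a fraction $\tau/2$ of the edges at a bad $u$ have $\pi^{-1}(\sigma)$ among these labels. An edge at a bad $u$ is thus satisfied with probability at least $\tau^2/(4d)$. By the choice of $\delta'$, bad vertices have probability at most $\delta$.

Now (8) and Jensen's inequality bound the required probability from below by
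$$\mathbb E_u(\mathbb EH_u)^k-2\delta\ge(|Y|/|X|)^k-2\delta.\qquad\Box$$

**The game.** Fix $r$, a prime $q>r$, and a rational $\zeta\in(0,1)$. Apply Lemma 4 with $\delta=\zeta/(12rk)$, and put
$$C=|X|,\qquad K=\lceil2rk/\zeta\rceil,\qquad\theta_i=\lceil kC^k/\delta\rceil K^i\quad(0\le i<q).$$

The elements of $X$ are the *main channels*. Each class $i$ also has $\lceil2\delta C\rceil\le3\delta C$ *spare channels* of its own.

For each class $i$ and tuple $\omega\in X^k$, create $\lfloor\mathcal D_i(\omega)C\theta_i/k\rfloor$ users. They have threshold $\theta_i$ on the channels in $\omega$ and on the spare channels of class $i$, and threshold $0$ elsewhere. The game has polynomial size, and $\rho\le K^{q-1}$.

**Yes case.** Put each user of class $i$ on a channel of color $i$ in its tuple, if there is one. A given channel appears in a tuple with probability at most $k/C$, so it receives at most $\theta_i$ users. At most $2\delta C\theta_i$ users of class $i$ remain, and they fit on the spare channels. Everybody is satisfied.

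**No case.** Take any profile of $g^{(r)}$. The *type* of a copy is the least class among its satisfied users, if it has any. A copy of type $j$ holds at most $\theta_j$ users. Let $\alpha_i$ be the fraction of main channels that have a copy of type $i$. Then $\sum_i\alpha_i\le r$.

Consider the users of class $i$ whose tuples contain no such channel. Rounding down loses at most $C^k\le\delta C\theta_i/k$ users. By Lemma 4, there are therefore at least
$$\frac{C\theta_i}k\big((1-\alpha_i)^k-3\delta\big)$$
of them.

Such a user can be satisfied only on a main copy of type below $i$ or on a spare copy of its class. The former hold at most $rC\theta_i/K$ users. The latter satisfy at most $3r\delta C\theta_i$. Since $3\delta+rk/K+3rk\delta\le\zeta$, the number of unsatisfied users of class $i$ is at least
$$\frac{C\theta_i}k\big((1-\alpha_i)^k-\zeta\big).\tag{9}$$

**Parameters.** Let $q$ be the least prime that is at least $r/(1-e^{-s^*})$, and let $\zeta=\frac12(1-r/q)^k$.

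Some class has $\alpha_i\le r/q$. By (9), at least $\zeta C\theta_0/k$ users are unsatisfied. Since $N\le2C\theta_0K^{q-1}/k$, the unsatisfied fraction is at least
$$\zeta/(2K^{q-1})>K^{-q}.$$

Set $\Lambda_r=q\ln K$. By the prime number theorem, $r/q\to1-e^{-s^*}$. Hence $\ln K=(s^*+o(1))q$, and
$$\Lambda_r=(1+o(1))\frac{s^*r^2}{(1-e^{-s^*})^2}=(\kappa^{-2}+o(1))r^2.\qquad\Box$$

### E. Proof of Theorem 5

Maximize $\sum_nu_nP_n$ subject to (1) and (2), and open $r$ sampled copies of each channel. User $n$ is served with probability at least $1-e^{-rP_n}\ge(1-e^{-r})P_n$. Conditional expectations make this deterministic.

For hardness, take the game of Appendix D and give the users of class $i$ the utility $1/\theta_i$. The sum of all users' utilities is at most $qC/k$, and all of it is attainable in the Yes case.

In the No case, (9) and convexity show that every profile of $g^{(r)}$ forgoes at least
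$$\frac Ck\sum_i\big((1-\alpha_i)^k-\zeta\big)\ge\frac{qC}k\Big(\big(1-\tfrac rq\big)^{q+1}-\zeta\Big).$$
The last bracket tends to $e^{-r}$ as $q\to\infty$ and $\zeta\to0$. $\Box$
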